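# A short proof of the entrywise guarantee for random pairing MLE in the Rasch model

Claude

*Autonomous unpublished manuscript*

## Abstract

The random pairing maximum likelihood estimator (RP-MLE) of Yang and Ma recovers the item parameters of the Rasch model from sparse responses at a near-minimax $\ell_\infty$ rate. We give a short, self-contained proof of their theorem. The idea is to measure the error in a norm that records its local energy as well as its entries. In this norm, one elementary inequality controls both the noise and the Taylor remainder, and a fixed point of the Newton map gives the estimator. The proof also yields more. The required number of responses per item drops from order $\log^3 n$ to order $\log n$, which settles a question left open by Yang and Ma.

## 1 Introduction

Item response theory explains test answers through hidden traits of people and questions. In the model of Rasch (1960), user $t$ has an ability $\zeta_t^\star$, item $i$ has a difficulty $\theta_i^\star$, and the indicator $X_{ti}$ of a wrong answer satisfies

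$$
\mathbb P[X_{ti}=1]=\sigma(\theta_i^\star-\zeta_t^\star),\qquad \sigma(s):=\frac{e^s}{1+e^s}. \tag{1}
$$

Suppose there are $n$ users and $m$ items, and each response is seen with probability $p$. RP-MLE splits each user's responses into disjoint pairs and fits a Bradley–Terry–Luce (BTL) model to the resulting comparisons between items. The main theorem of Yang and Ma (2024, Theorem 1) assumes $mp\ge2$, $m\le n^\alpha$ and $np\ge C_1\kappa_1^4\kappa_2^5\log^3 n$, where $\kappa_1,\kappa_2$ measure the spread of the parameters. It concludes that, with probability $1-O(n^{-10})$,

$$
\|\widehat\theta-\theta^\star\|_\infty\le C_2\,\kappa_1\kappa_2^{1/2}\sqrt{\frac{\log n}{np}}. \tag{2}
$$

It also gives exact top-$K$ recovery, and it covers the average of up to $n^\beta$ runs.

The passage to the BTL model is easy. The difficulty is the entrywise analysis of the MLE on a sparse graph with dependent edges. Existing routes to the rate (2) have three components:

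- **Localization.** To keep the estimator near the truth, one either follows a gradient trajectory and proves that it converges, or constructs a surrogate likelihood.
- **Electrical estimates.** The Taylor remainder is bounded by a sum of absolute currents over all edges, which needs its own analysis.
- **Degree control.** That analysis involves the maximum degree or the vertex leverage scores of the graph.

This leads us to ask:

*Does (2) follow directly from the spectral gap, without any of these components?*

### 1.1 Main contributions

We show that it does. The Taylor remainder of the score at an item is at most the local energy of the error at that item. We therefore build an average of these energies into the norm. The identity

$$
2a(a-b)=(a^2-b^2)+(a-b)^2
$$

then gives an energy inequality (Lemma 2), which we use twice.

- Applied to the linearized error, it shows that the noise is small in our norm.
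- Applied to the remainder, it shows that the nonlinear part of the Newton map is at most $4$ times the squared norm of its argument, on every connected graph.

The Newton map thus sends a small ball into itself, and its fixed point is the estimation error. Existence of the MLE, the bound (2) and a first-order expansion all follow at once, under the weaker condition $np\gtrsim\kappa_1^2\kappa_2\log n$. We quote only three textbook results, stated in Section C.

### 1.2 Prior art

**Item estimation in the Rasch model.** Nguyen and Zhang (2023) give minimax lower bounds, as well as entrywise bounds for a spectral method under denser sampling. RP-MLE, its reduction to the BTL model, and the use of the matrix Chernoff inequality for its spectral gap are due to Yang and Ma (2024). We reprove the parts we need.

**The BTL model on general graphs.** Leave-one-out arguments give sharp bounds when edges are sampled independently (Chen, Fan, Ma and Wang, 2019; Chen, Gao and Zhang, 2022). For general graphs, Chen (2023) analyzes preconditioned gradient descent. Our Newton map is that iteration with unit step size. Yang, Chen, Orecchia and Ma (2024) turn this analysis into a bound involving the maximum degree and the spectral gap $\lambda$. The original proof of (2) invokes their theorem.

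The closest work is Han, Luo and Xu (2026). They remove the degree dependence using one gradient step, a surrogate likelihood and a level-set estimate for voltages. For bounded dynamic range and $\lambda\gg\log^2m$, their uniform error bound is of order $\sqrt{\log(m)/\lambda}+\log^2(m)/\lambda$. They also obtain pair-specific bounds, which we do not pursue. Yang and Ma (2026) use level sets of the error and need only $\lambda\gtrsim\log m$. Their rate $\log^{3/2}(m)/\sqrt\lambda$ is a logarithmic factor too large to give (2).

**Origins of the technique.** Our norm is a graph analogue of the supremum-plus-BMO norm used by Tevzadze (2008) for quadratic backward stochastic differential equations. There, Itô's formula for a square plays the role of the identity above. Using Brouwer's theorem for entrywise bounds on a likelihood estimator follows Ravikumar, Wainwright, Raskutti and Yu (2011). The Taylor bound is the self-concordance property of Bach (2010).

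Fact 2 is a variant of known logarithmic bounds for inverse Laplacians (Lawler and Narayanan, 2009; Kelner and Maymounkov, 2009; Han, Luo and Xu, 2026, Lemma 2). Finally, the expectation of our identity (12) at the linearized error is the resistance curvature formula of Devriendt and Lambiotte (2022), which Han, Luo and Xu also use.

**Notation.** We write $[m]=\{1,\dots,m\}$, $\mathbf e_i$ for the standard basis vectors, and $\mathbf 1$ for the all-ones vector. Let $J=\mathbf 1\mathbf 1^\top/m$, and let $\mathbf 1^\perp$ be the set of vectors in $\mathbb R^m$ with zero sum. The symbols $\|\cdot\|$, $A^\dagger$ and $\preceq$ denote the Euclidean or spectral norm, the pseudo-inverse and the semidefinite order.

## 2 Problem setup and estimators

This section fixes the sampling model and recalls the two estimators of Yang and Ma (2024).

### 2.1 Problem setup

The responses $X_{ti}$, for $(t,i)\in[n]\times[m]$, are independent and follow (1). Each is observed with probability $p$, independently of everything else. A common shift of all parameters leaves (1) unchanged, so we take $\theta^\star\in\mathbf 1^\perp$. The condition numbers $\kappa_1,\kappa_2\ge1$ are given by

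$$
\log\kappa_1:=\max_{i,j}|\theta_i^\star-\theta_j^\star|,\qquad \log\kappa_2:=\max_{t,i}|\zeta_t^\star-\theta_i^\star|.
$$

### 2.2 Random pairing maximum likelihood estimator

**Algorithm 1 (RP-MLE).**

1. For each user $t$, form $\lfloor m_t/2\rfloor$ disjoint pairs uniformly at random from the $m_t$ items observed for that user.
2. Retain a pair $i>j$ of user $t$ if $X_{ti}\ne X_{tj}$. Let $\mathcal E$ be the set of retained comparisons $c=(t,i,j)$. Put $b_c:=\mathbf e_i-\mathbf e_j$ and $y_c:=X_{ti}$.
3. Output the minimizer $\widehat\theta$ over $\mathbf 1^\perp$ of
$$
\mathcal L(\theta):=\sum_{c\in\mathcal E}\Big[\log\big(1+e^{b_c^\top\theta}\big)-y_c\,b_c^\top\theta\Big].
$$

**Multiple pairings.** MRP-MLE averages the outputs of $n_{\rm split}$ runs of Algorithm 1, using the same data and independent pairings. Both methods estimate the top $K$ items by the $K$ largest entries of their output.

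## 3 Main results

Section 3.1 states the entrywise guarantee. Section 3.2 records an expansion that comes from the same proof.

### 3.1 $\ell_\infty$ error bounds and top-$K$ recovery

Label the items so that $\theta_1^\star\ge\dots\ge\theta_m^\star$, and let $\Delta_K:=\theta_K^\star-\theta_{K+1}^\star$. The following theorem is proved in Section A.

**Theorem 1.** *Let $0<\rho\le1/4$ and $\tau:=\log(m/\rho)$. Assume $mp\ge2$ and $np\ge2^{19}\kappa_1^2\kappa_2\tau$. With probability at least $1-2\rho$, RP-MLE exists, is unique, and obeys*

$$
\|\widehat\theta-\theta^\star\|_\infty\le91\,\kappa_1\kappa_2^{1/2}\sqrt{\frac{\tau}{np}}. \tag{3}
$$

*On this event it identifies the top $K$ items exactly, provided that $\Delta_K>0$ and*

$$
np\ge2^{16}\kappa_1^2\kappa_2\tau/\Delta_K^2 .
$$

*Both conclusions hold for MRP-MLE with probability at least $1-2n_{\rm split}\rho$.*

We have not optimized the constants. Two comments follow.

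**Recovering the theorem of Yang and Ma.** Let $m\le n^\alpha$ and $n_{\rm split}\le n^\beta$, with $\beta=0$ for RP-MLE. Choose $\rho=n^{-10-\beta}$. Then $\tau\le(10+\alpha+\beta)\log n$, and the failure probability is at most $2n^{-10}$. We obtain (2), and top-$K$ recovery for $np\ge C_3\kappa_1^2\kappa_2\log(n)/\Delta_K^2$, under the condition

$$
np\ge C\kappa_1^2\kappa_2\log n .
$$

Their condition $np\ge C_1\kappa_1^4\kappa_2^5\log^3n$ implies this one for large enough $C_1$. As in their union bounds, the fixed exponents $\alpha,\beta$ are absorbed into the constants.

**Sample size requirement.** Yang and Ma (2024, Section 3.1) leave open whether their cubic logarithm is necessary. Theorem 1 shows that it is not. One logarithm must remain. For $p\le1/2$, each item independently receives no response with probability $(1-p)^n\ge e^{-2np}$, so $np\gtrsim\log m$ is needed merely to observe every item.

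### 3.2 Non-asymptotic expansion

**Theorem 2.** *Under the assumptions of Theorem 1, with probability at least $1-2\rho$, RP-MLE satisfies*

$$
\widehat\theta-\theta^\star=-[\nabla^2\mathcal L(\theta^\star)]^\dagger\nabla\mathcal L(\theta^\star)+r,\qquad \|r\|_\infty\le2^{15}\,\frac{\kappa_1^2\kappa_2\tau}{np}.
$$

For bounded condition numbers and the above choice of $\rho$, the residual is $O(\log(n)/(np))$. Theorem 2 of Yang and Ma (2024) gives $O(\log^2(n)/(np))$.

The saving has a simple source. One logarithm comes from a union bound and another from inverting the Laplacian. Bounding the remainder edge by edge multiplies them. We apply concentration to a whole weighted sum of energies, so they add.

## 4 Discussion

The guarantee for RP-MLE follows from a spectral gap and one energy inequality. The core of the argument, Proposition 1 below, holds for every comparison design. For bounded $\kappa_1$, it gives the BTL rate $\sqrt{\log(m)/\lambda}$ whenever $\lambda\gtrsim\log m$. Two questions remain.

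- **Can overlapping pairs be handled?** The pseudo-likelihood estimator uses all pairs of a user's responses. Lemmas 2 and 4 are deterministic and still apply, but Lemmas 1 and 3 rely on the pairs being disjoint.
- **What is the best dependence on $\kappa_1$ and $\kappa_2$?** We keep the factor $\kappa_1\kappa_2^{1/2}$ of the original theorem and make no claim that it is optimal.

## A Analysis

Section A.1 passes to the BTL model. Section A.2 introduces the norm and proves the theorems. The supporting facts and lemmas are proved in Section B.

### A.1 Reduction to the Bradley–Terry–Luce model

**Fact 1.** *Given $\mathcal E$, the outcomes $y_c$ are independent Bernoulli variables with means $\sigma(b_c^\top\theta^\star)$.*

Let $\epsilon_c:=y_c-\sigma(b_c^\top\theta^\star)$. Its conditional variance is $z_c:=\sigma'(b_c^\top\theta^\star)$. Since $\sigma'(s)=\sigma(s)\sigma(-s)$ and $|b_c^\top\theta^\star|\le\log\kappa_1$,

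$$
\frac1{4\kappa_1}\le z_c\le\frac14. \tag{4}
$$

The Hessian, the score and the linearized error are

$$
H:=\nabla^2\mathcal L(\theta^\star)=\sum_c z_cb_cb_c^\top,\qquad \xi:=-\nabla\mathcal L(\theta^\star)=\sum_c\epsilon_cb_c,\qquad u:=H^\dagger\xi .
$$

The matrix $H$ is a weighted graph Laplacian. Let $\lambda$ be its smallest eigenvalue on $\mathbf 1^\perp$. This is the only feature of the graph that we use.

**Lemma 1 (Spectral gap).** *If $mp\ge2$, then $\lambda\ge np/(32\kappa_1\kappa_2)$ with probability at least $1-m\exp(-np/(64\kappa_1\kappa_2))$.*

### A.2 Analysis for entrywise error bound

Fix any finite collection $\mathcal E$ of comparisons among $m\ge2$ items with $\lambda>0$, and let the outcomes be distributed as in Fact 1. As before, $0<\rho\le1/4$ and $\tau=\log(m/\rho)$. Set

$$
\eta:=8\sqrt{\kappa_1\tau/\lambda}.
$$

**Proposition 1.** *If $\eta\le1/16$, then with probability at least $1-\rho$ the loss $\mathcal L$ has a unique minimizer $\widehat\theta$ on $\mathbf 1^\perp$, and*

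$$
\|\widehat\theta-\theta^\star\|_\infty\le2\eta,\qquad \|\widehat\theta-\theta^\star-u\|_\infty\le16\eta^2 .
$$

To construct the norm, we add a constant to the entries of $H^\dagger$ so that they become positive:

$$
G:=H^\dagger+\frac{2+\log m}{\lambda}\,J .
$$

**Fact 2.** *We have $GH=I-J$. Moreover, for all $k,i\in[m]$,*

$$
\frac1{m\lambda}\le G_{ki}\le\frac3\lambda,\qquad \sum_{j}G_{kj}=\frac{2+\log m}{\lambda}. \tag{5}
$$

The local energy of $x\in\mathbb R^m$ at item $i$ is

$$
\Gamma_i(x):=\sum_{c\text{ involving item }i}z_c\,(b_c^\top x)^2 .
$$

Define

$$
N_k(x):=\Big(x_k^2+\frac12\sum_iG_{ki}\,\Gamma_i(x)\Big)^{1/2},\qquad N(x):=\max_{k\in[m]}N_k(x). \tag{6}
$$

Each $N_k$ is the square root of a nonnegative quadratic form, hence a seminorm. Also $N(x)\ge\|x\|_\infty$, so $N$ is a norm.

**Lemma 2 (Energy inequality).** *For all $x\in\mathbf 1^\perp$ and $k\in[m]$,*

$$
N_k(x)^2\le2\sum_iG_{ki}\,x_i\,(Hx)_i . \tag{7}
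$$

We apply (7) first to $u$, and then to $H^\dagger R(x)$, where $R$ is the Taylor remainder defined by

$$
\nabla\mathcal L(\theta^\star+x)=-\xi+Hx+R(x). \tag{8}
$$

**Lemma 3 (Noise).** *With probability at least $1-\rho$, we have $N(u)\le\eta$.*

**Lemma 4 (Remainder).** *If $\|x\|_\infty\le1/4$, then $N(H^\dagger R(x))\le4N(x)^2$.*

#### A.2.1 Proof of Proposition 1

Work on the event $N(u)\le\eta$. Consider the compact convex set $\mathcal B:=\{x\in\mathbf 1^\perp:N(x)\le2\eta\}$ and the continuous Newton map

$$
T(x):=x-H^\dagger\nabla\mathcal L(\theta^\star+x)=u-H^\dagger R(x),\qquad x\in\mathcal B. \tag{9}
$$

Every $x\in\mathcal B$ has $\|x\|_\infty\le2\eta\le1/8$. Lemma 4 therefore gives

$$
N(T(x))\le\eta+16\eta^2\le2\eta .
$$

Thus $T$ maps $\mathcal B$ into itself, and it has a fixed point $x$ by Brouwer's theorem.

Gradients of $\mathcal L$ lie in $\mathbf 1^\perp$, where $H^\dagger$ is injective, so $\nabla\mathcal L(\theta^\star+x)=0$. Since $\lambda>0$, the vectors $b_c$ span $\mathbf 1^\perp$, and $\mathcal L$ is strictly convex there. Hence $\widehat\theta=\theta^\star+x$ is the unique minimizer. The two bounds follow from $N(x)\le2\eta$ and $N(x-u)=N(H^\dagger R(x))\le16\eta^2$. ∎

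#### A.2.2 Proof of Theorems 1 and 2

By Lemma 1 and the assumption on $np$, we have $\lambda\ge np/(32\kappa_1\kappa_2)$ except with probability $me^{-\tau}=\rho$. Condition on any such $\mathcal E$. Then

$$
\eta^2\le2^{11}\,\frac{\kappa_1^2\kappa_2\tau}{np}\le2^{-8}. \tag{10}
$$

By Fact 1, Proposition 1 applies. Substituting (10) into its two bounds gives (3), since $2^{13/2}<91$, and Theorem 2.

Under the condition involving $\Delta_K$, the right side of (3) is at most $91\Delta_K/256<\Delta_K/2$. Hence $\widehat\theta_i>\widehat\theta_j$ whenever $i\le K<j$.

For MRP-MLE, a union bound gives (3) for all runs simultaneously. The triangle inequality passes it to their average, and top-$K$ recovery follows as before. ∎

## B Proofs for Section A

### B.1 Proof of Fact 1

Condition on the pairings, which are independent of the values $X_{ti}$. No response belongs to two pairs, so the pairs of responses are independent. They remain independent after we condition, for each pair, on whether it is retained. For a retained $c=(t,i,j)$, the odds of $(X_{ti},X_{tj})=(1,0)$ against $(0,1)$ are

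$$
e^{\theta_i^\star-\zeta_t^\star}\big/e^{\theta_j^\star-\zeta_t^\star}=e^{b_c^\top\theta^\star}.
$$

This is the stated law, and it depends on the conditioning only through $\mathcal E$. ∎

### B.2 Proof of Lemma 1

Write $H=\sum_tH_t$, where $H_t$ collects the comparisons of user $t$. These matrices are independent. The vectors $b_c$ of one user are orthogonal with squared length $2$, so $0\preceq H_t\preceq I/2$ by (4).

By symmetry, user $t$ pairs two given items $i,j$ with probability

$$
\frac{\mathbb E\lfloor m_t/2\rfloor}{\binom m2}\ge\frac{mp-1}{m(m-1)}\ge\frac p{2m}.
$$

Whatever the value of $X_{tj}$, the response $X_{ti}$ differs from it with probability at least $1/(1+\kappa_2)\ge1/(2\kappa_2)$. Using (4) and $\sum_{i>j}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top=m(I-J)$, we get

$$
\mathbb EH\succeq n\cdot\frac p{2m}\cdot\frac1{2\kappa_2}\cdot\frac1{4\kappa_1}\cdot m(I-J)=\frac{np}{16\kappa_1\kappa_2}(I-J).
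$$

Now apply the matrix Chernoff inequality on $\mathbf 1^\perp$ with $B=1/2$. ∎

### B.3 Proof of Fact 2

The formulas for $GH$ and the row sums follow from $H^\dagger H=I-J$ and $H\mathbf 1=H^\dagger\mathbf 1=0$. The upper bound follows from $\|H^\dagger\|=1/\lambda$ and $2+\log m\le2m$.

For the lower bound, the spectral theorem gives

$$
H^\dagger=\int_0^\infty(e^{-sH}-J)\,ds,\qquad \|e^{-sH}-J\|=e^{-\lambda s}.
$$

The matrix $e^{-sH}=e^{-sa}e^{s(aI-H)}$ has nonnegative entries, because $aI-H$ does for large $a$. Therefore

$$
H^\dagger_{ki}\ge-\int_0^\infty\min\{1/m,\,e^{-\lambda s}\}\,ds=-\frac{1+\log m}{m\lambda},
$$

which says that $G_{ki}\ge1/(m\lambda)$. ∎

### B.4 Proof of Lemma 2

Each comparison involves two items, so $\sum_i\Gamma_i(x)=2x^\top Hx$. Also $x^\top Hx\ge\lambda\|x\|^2$ for $x\in\mathbf 1^\perp$. Hence (5) gives

$$
\frac{\|x\|^2}{m}\le\frac12\sum_iG_{ki}\Gamma_i(x)\le\frac3\lambda\,x^\top Hx. \tag{11}
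$$

Let $x^{2}$ be the entrywise square of $x$. Sum the identity $2x_i(x_i-x_j)=(x_i^2-x_j^2)+(x_i-x_j)^2$ over the comparisons involving $i$, with weights $z_c$, to get

$$
2x_i(Hx)_i=(Hx^2)_i+\Gamma_i(x). \tag{12}
$$

Multiply by $G_{ki}$, sum over $i$, and use $GH=I-J$:

$$
2\sum_iG_{ki}\,x_i(Hx)_i=x_k^2-\frac{\|x\|^2}m+\sum_iG_{ki}\Gamma_i(x).
$$

By the first inequality in (11), the right side is at least $N_k(x)^2$. ∎

### B.5 Proof of Lemma 3

Fix $k$. Independence gives $\mathbb E\,\xi\xi^\top=H$. Since $Hu=\xi$, it follows that $\mathbb E[u_i(Hu)_i]=(H^\dagger H)_{ii}\le1$. Taking expectations in (7),

$$
\mathbb E\,N_k(u)^2\le2\sum_iG_{ki}=\frac{2(2+\log m)}\lambda\le\frac{4\tau}\lambda,
$$

where we used $\tau\ge\log(4m)\ge\max\{2,\log m\}$.

Next regard $N_k(u)$ as a function of an arbitrary vector $\epsilon\in\mathbb R^{\mathcal E}$. It is a seminorm, because $u$ is linear in $\epsilon$. By Cauchy–Schwarz and (4),

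$$
u^\top Hu=\sum_c\epsilon_c\,b_c^\top u\le\|\epsilon\|\,(4\kappa_1u^\top Hu)^{1/2},
$$

so $u^\top Hu\le4\kappa_1\|\epsilon\|^2$. Together with $u_k^2\le u^\top Hu/\lambda$ and (11), this gives

$$
N_k(u)^2\le\frac4\lambda\,u^\top Hu\le\frac{16\kappa_1}\lambda\|\epsilon\|^2 .
$$

Thus $N_k(u)$ is a convex function of the independent outcomes $y_c\in[0,1]$, with Lipschitz constant $4\sqrt{\kappa_1/\lambda}$. By convex concentration, with probability at least $1-e^{-\tau}=1-\rho/m$,

$$
N_k(u)\le2\sqrt{\tau/\lambda}+4\sqrt{2\kappa_1\tau/\lambda}\le\eta .
$$

A union bound over $k$ completes the proof. ∎

### B.6 Proof of Lemma 4

From $\sigma''=(1-2\sigma)\sigma'$ we get $|\sigma''|\le\sigma'$, and hence $\sigma'(a+s)\le e^{|s|}\sigma'(a)$. For $|s|\le1/2$, Taylor's theorem then gives

$$
|\sigma(a+s)-\sigma(a)-\sigma'(a)s|\le\tfrac12e^{1/2}\sigma'(a)s^2\le\sigma'(a)s^2 .
$$

By (8),

$$
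R(x)=\sum_c\big[\sigma(b_c^\top\theta^\star+b_c^\top x)-\sigma(b_c^\top\theta^\star)-z_c\,b_c^\top x\big]\,b_c .
$$

Since $|b_c^\top x|\le1/2$, we conclude that $|R_i(x)|\le\Gamma_i(x)$ for every $i$.

Put $v:=H^\dagger R(x)\in\mathbf 1^\perp$. As $R(x)\in\mathbf 1^\perp$, we have $Hv=R(x)$. Therefore (7) and (6) give

$$
N_k(v)^2\le2\|v\|_\infty\sum_iG_{ki}\Gamma_i(x)\le4\,N(v)\,N(x)^2 .
$$

Maximizing over $k$ yields $N(v)\le4N(x)^2$. ∎

## C Auxiliary results

These are the three standard theorems used above.

**Brouwer's theorem.** A continuous map from a nonempty compact convex subset of a Euclidean space into itself has a fixed point.

**Convex concentration** (Boucheron, Lugosi and Massart, 2013, Theorem 6.10). Let $y$ have independent coordinates in $[0,1]$. Let $f$ be convex and $L$-Lipschitz in the Euclidean norm. Then, for every $\tau>0$,

$$
\mathbb P\big[f(y)>\mathbb Ef(y)+L\sqrt{2\tau}\big]\le e^{-\tau}.
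$$

**Matrix Chernoff inequality** (Tropp, 2015, Theorem 5.1.1). Let $A$ be a sum of independent symmetric $d\times d$ matrices $A_t$ with $0\preceq A_t\preceq BI$. If $\mathbb EA\succeq\mu I$ for some $\mu>0$, then

$$
\mathbb P\big[\lambda_{\min}(A)\le\mu/2\big]\le d\,e^{-\mu/(8B)}.
$$
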